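# A Dichotomy for Exact Probabilistic Explanations of Message-Passing Networks on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which Graph Neural Networks (GNNs) admit exact probabilistic explanations in polynomial time. Such explanations, including SHAP scores, are built from the expected prediction on a randomly perturbed graph. This quantity is known to be #P-hard for a specially constructed GNN. We classify its complexity for *every* fixed message-passing classifier with binary node attributes, arbitrary aggregation, rational node embeddings, sum, mean or max pooling, and a rational ReLU head. We prove three results. First, the problem is either polynomial on every class of bounded-degree graphs or #P-hard on one such class. With mean or max pooling, it is hard as soon as the prediction depends on more than the attribute histogram and the number of edges. With sum pooling, the same criterion applies to the large-graph limits of the classifier. Second, for bounded aggregation, this criterion also makes the unweighted counting of completions #P-complete on general graphs. Third, on bounded-degree graphs, expected predictions can always be computed in time single-exponential in the treewidth. Under #ETH, this is optimal for every hard GNN once the degree bound is large enough.

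## 1 Introduction

We study exact explanations of binary graph classifiers computed by Graph Neural Networks (GNNs). Many explanation methods perturb the input graph at random and measure the effect on the prediction. Examples are random edge masks (Ying et al., 2019), probabilistic sufficiency and robust fidelity (Funke et al., 2023; Zheng et al., 2024), and SHAP scores (Lundberg & Lee, 2017).

Sandrock et al. (2026) began the study of GNN explanations in *data complexity*, where the network is fixed and the graph is the input. For each of five explanation queries, they construct a GNN that makes the query intractable. In particular, counting prediction-preserving completions is #P-complete for a GNN that recognises independent sets. They also prove tractability on bounded-treewidth graphs when aggregation and readout are bounded.

These results leave open whether a *given* network is hard to explain. A trained GNN need not resemble the one in a reduction, and it usually aggregates by sums, means or attention, which are unbounded. Large families of useful GNNs might therefore have efficient exact explanations. For probabilistic explanations and the standard readouts, we show that this happens only in degenerate cases, unless FP = #P.

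The *census* of a graph lists its number of edges and its number of nodes with each attribute vector. A GNN is *blind* if its prediction depends only on the census. A *witness* consists of graphs $G,G'$ with the same census and a graph $C$, such that adding many copies of $G$ to $C$ gives a different prediction from adding equally many copies of $G'$. Our results hold for message passing with arbitrary aggregation and combination functions, rational node embeddings, sum, mean or max pooling, and a rational ReLU head.

**Table 1:** Summary of the results. EP computes the expected prediction, and CC counts prediction-preserving completions. Each row holds for every GNN that meets its condition.

| GNN | Query | Inputs | Data complexity |
|---|---|---|---|
| No witness | EP | any bounded degree | FP |
| Witness of maximum degree $d$ | EP | degree $\le 4d+10$ | #P-hard |
| Mean or max pooling, not blind | EP | some bounded degree | #P-hard |
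| Bounded aggregation, with a witness | CC | all graphs | #P-complete |
| Any | EP, CC | any bounded degree | $2^{O(\mathrm{tw})}n^{O(1)}$ time |

**A dichotomy.** Without a witness, expected predictions and SHAP scores are polynomial on every bounded-degree class. With a witness, they are #P-hard on one such class. For mean or max pooling, two forward passes can certify hardness: it suffices that the network labels two graphs with the same census differently.

**Unweighted counting.** For bounded aggregation, every witness makes counting completions #P-complete. This extends the counting lower bound of Sandrock et al. from their network to all such networks. We show that the assumption on the aggregation cannot be dropped.

**Optimal dependence on treewidth.** On bounded-degree graphs, a class that includes molecules, we give a single-exponential algorithm that needs no bound on the aggregation. For every GNN with a witness, we prove a matching lower bound under the counting exponential time hypothesis (#ETH), at the degree bound of Table 1.

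Since the network is given, our reductions cannot program it. Instead, we add components to the input until the head exposes a product of local weights. We then show that this product either counts perfect matchings or cannot separate the two graphs of the witness.

**Organisation of the paper.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines the queries and the criterion. Section 5 presents the dichotomy, and Section 6 treats treewidth. Section 7 lists limitations. The appendices contain the full proofs.

## 2 Related Work

Our work draws on the complexity of explanations and on dichotomies for counting problems.

**Complexity of explanations.** Barceló et al. (2020) compare model classes through the complexity of explanation queries. Van den Broeck et al. (2021) relate SHAP scores to expectations, and Bassan et al. (2025) prove hardness for additive classifiers. In these works the model is part of the input. Muschalik et al. (2025) compute exact Shapley interactions for GNNs whose pooling and output are linear. We explain the predicted class, where linearity is lost. The closest work is that of Sandrock et al. (2026), whose setting and queries we adopt.

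**Counting dichotomies.** Probabilistic query evaluation has dichotomies for unions of conjunctive queries (Dalvi & Suciu, 2012), also with probabilities in $\{0,\frac12,1\}$ (Kenig & Suciu, 2021), and for homomorphism-closed queries on graphs (Amarilli & Ceylan, 2022). These queries are monotone, whereas GNN classifiers need not be. Boolean Holant dichotomies (Cai et al., 2016; Liu et al., 2026) concern products of functions of the edges at single nodes. A GNN reads neighbourhoods of larger radius and applies a global threshold.

**Techniques.** We use polynomial interpolation (Vadhan, 2001), linear combinations of rooted graphs (Freedman et al., 2007), and the invariance of local computation under graph covers (Angluin, 1980). We also count fixed points of symmetries of prime order, an idea familiar from modular and parameterised counting (Faben & Jerrum, 2015; Döring et al., 2024).

## 3 Preliminaries

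This section describes the graphs, networks and hardness assumptions that we use.

**Graphs.** Input graphs are finite, simple and undirected. Each node has $m$ binary attributes, which together form its *colour*. We write $G+H$ for disjoint union and $NG$ for $N$ copies of $G$. A *summand* is a union of connected components. A *partial instance* $S$ of $G$ fixes some edges and attribute values of $G$. A *completion* keeps these, keeps any subset of the other edges, and sets the other attributes arbitrarily.

**GNNs.** A GNN $\mathcal M$ starts from the colours and applies $L\ge1$ layers
$$h^{(l+1)}(v)=\mathrm{comb}^{(l)}\big(h^{(l)}(v),\ \mathrm{agg}^{(l)}\{\!\{h^{(l)}(u):u\in N(v)\}\!\}\big).$$
The functions are arbitrary, except that the final features must be rational vectors. This covers message-passing layers whose outputs are rounded to floating-point numbers.

A *sum readout* returns the exact coordinatewise sum and maximum of the final features. A *mean readout* returns their exact mean and maximum. The *head* is a Boolean combination of finitely many rational affine inequalities in the readout. Every thresholded ReLU network with rational weights has this form. The head may ignore coordinates, so pure sum, mean and max pooling are included. From now on, "GNN" refers to this model.

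A GNN has *$K$-bounded aggregation* if capping multiplicities at $K$ does not change its aggregation functions (Cuenca Grau et al., 2026). The bounded GNNs with bounded readout of Sandrock et al. are a special case: encode their finitely many final features as unit vectors and use a sum readout.

**Types and tests.** Fix a cap $K\ge1$. The depth-0 type of a node is its colour. Its depth-$(i+1)$ type consists of its depth-$i$ type and the multiset of depth-$i$ types of its neighbours, capped at $K$. *Type* means depth-$L$ type. The vector $x(H)$ counts the nodes of $H$ of each type.

Suppose that all degrees are at most $K$, or that $\mathcal M$ has $K$-bounded aggregation. Then final features are functions of types, so the support of $x(H)$ determines their maximum. Given the maximum, each inequality of the head is affine in $x(H)$, after multiplication by $|V(H)|$ for a mean readout. Hence $\mathcal M(H)$ is determined by the signs, in $\{-,0,+\}$, of finitely many integer affine forms in $x(H)$. We call these forms the *tests*.

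**Computational complexity.** Hardness refers to polynomial-time Turing reductions. #ETH states that, for some $\varepsilon>0$, the solutions of $n$-variable 3-CNF formulas cannot be counted in time $O(2^{\varepsilon n})$. Computing the number $\mathrm{pm}(Q)$ of perfect matchings of a bipartite graph $Q$ is #P-hard (Valiant, 1979). Under #ETH, it has no $2^{o(n)}$ algorithm on graphs with $n$ nodes and $O(n)$ edges (Curticapean, 2018, Theorem 1.1). Both statements persist for maximum degree three: replace each node of degree $k$ by a path on $2k-1$ nodes whose odd positions receive its edges.

## 4 Probabilistic Explanations and Blind Networks

This section defines the two queries that we classify and the criterion that separates the cases. The GNN $\mathcal M$ is fixed.

**Queries.** The first query is due to Sandrock et al. (2026).

> CountCompletions (CC)
> **Instance:** A graph $G$ and a partial instance $S$ of $G$.
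> **Task:** Compute the number of completions of $S$ that receive the label $\mathcal M(G)$.

The second query allows each edge and attribute its own probability.

> ExpectedPrediction (EP)
> **Instance:** A graph $G$, with a rational probability for each edge and each attribute of each node.
> **Task:** Compute $\mathbb E[\mathcal M(H)]$, where $H$ keeps each edge and sets each attribute to 1 independently with the given probability.

Up to normalisation and complementation, CC is EP with probabilities in $\{0,\frac12,1\}$. For any function, computing SHAP scores under product distributions is polynomially equivalent to computing its expectations (Van den Broeck et al., 2021, Theorem 1). The reductions change only the probabilities. All our bounds for EP therefore hold for the SHAP scores of edges and attributes under product distributions.

We also refer to the other four queries of Sandrock et al. A partial instance is *sufficient* if all its completions receive the label $\mathcal M(G)$. CSR checks sufficiency, MSR asks for a sufficient partial instance that fixes at most $k$ entries, and FMSR finds an inclusion-minimal one. MCR asks whether at most $k$ edge deletions and attribute flips can change the label.

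**Witnesses.** Write $\pi(G)$ for the census of $G$. Each test eventually has constant sign on $C+NG$, so $\mathcal M(C+NG)$ is constant for large $N$. A *witness* for $\mathcal M$ is a triple $(C,G,G')$, with $C$ possibly empty, such that
$$\pi(G)=\pi(G')\qquad\text{and}\qquad \mathcal M(C+NG)\ne\mathcal M(C+NG')\ \text{ for all large }N.$$

A blind GNN has no witness. With a mean readout the converse holds too, because $\mathcal M(NG)=\mathcal M(G)$.

With sum pooling and a linear head, $\mathcal M$ thresholds an additive score $s$. Suppose that $s$ takes both signs and that $s(G)<s(G')$ for two graphs with the same census. For large $k$, adding copies of one fixed graph gives a graph $D$ with $s(kG+D)<0<s(kG'+D)$. Then $(\emptyset,kG+D,kG'+D)$ is a witness.

## 5 The Complexity Dichotomy

We now classify the fixed GNNs. The main result shows that witnesses are the only obstacle to tractability on bounded-degree graphs.

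**Theorem 1.** *Let $\mathcal M$ be a GNN as defined in Section 3.*

*(a) If $\mathcal M$ has no witness, then for every $\Delta$, EP is in FP on graphs of maximum degree at most $\Delta$.*

*(b) If $\mathcal M$ has a witness of maximum degree $d$, then EP is #P-hard on graphs of maximum degree at most $4d+10$. This holds even when all attribute probabilities lie in $\{0,\frac12,1\}$.*

*Proof sketch.* For (b), counting modulo primes gives access to the limit of $\mathcal M(C+NH)$. Differences of this limit near its decision boundary yield a product $\omega(H)$ of local weights with $\omega(G)\neq\omega(G')$. We show that weighted sums of $\omega$ count perfect matchings unless joining two graphs by an edge always multiplies $\omega$ by the same constant. Covers of large girth extend this rule to edges on cycles. It would follow that $\omega(G)=\omega(G')$.

For (a), we show that on graphs with many edges the prediction is determined by the census and the neighbourhoods of boundedly many nodes with rare colours. These can be enumerated. □

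The reduction in (b) uses biased edges. For bounded aggregation, fair coins suffice.

**Theorem 2.** *If a GNN has bounded aggregation and has a witness, then CC is #P-complete.*

*Proof sketch.* Cyclic covers of prime order let CC simulate parallel edges. Interpolating over their number supplies a restricted family of edge weights. The previous argument then shows that, unless CC is hard, an edge of large multiplicity multiplies $\omega$ by a constant $b$. If $b>0$, attaching many such edges erases the difference between $G$ and $G'$. If $b=0$, an extremal choice of rooted graphs gives the reduction. □

For mean and max pooling, the classification also holds without a degree bound.

**Corollary 3.** *Let $\mathcal M$ be a GNN with a mean readout that can be evaluated in polynomial time. If $\mathcal M$ is blind, then EP, CC, CSR, MSR, FMSR and MCR are solvable in polynomial time on all graphs. Otherwise EP is #P-hard, and so is CC if the aggregation is bounded.*

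*Proof.* Hardness follows from Theorems 1 and 2. Suppose that $\mathcal M$ is blind. There are polynomially many censuses. Dynamic programming over the nodes and edges finds the probability of each census and a closest edited graph with that census. This solves EP, CC, CSR and MCR, and greedy deletion solves FMSR. Sufficiency depends only on the number of fixed edges and the number of nodes with each combination of colour and set of fixed attributes. Enumerating these numbers solves MSR. □

Two of the restrictions above are necessary.

**Proposition 4.** *(a) Some GNN with max pooling is not blind and has CC in FP. (b) Under #ETH, for some polynomial-time GNN with sum pooling, EP on graphs of unrestricted degree is neither in FP nor #P-hard.*

*Proof.* (a) One layer computes the parity of each degree, and max pooling checks that all degrees are even. This separates a triangle plus an isolated node from a path with three edges. The accepted completions are the solutions of a linear system over $\mathbb F_2$.

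(b) Use two attributes, *hub* and *active*. Accept an $n$-node graph if it has exactly one hub, the hub is adjacent to all other nodes, at most $\lfloor\log_2 n\rfloor^2$ nodes are active, and each active node has exactly one active neighbour. One layer suffices, since the hub can compute the bound from its degree.

Enumerating the hub, the active nodes and their matching solves EP in time $n^{O(\log^2n)}$. Under #ETH this excludes #P-hardness. A polynomial algorithm would, by padding, count the perfect matchings of a $k$-node graph in time $2^{O(\sqrt k)}$, which also contradicts #ETH. □

## 6 Explanations for Bounded-treewidth Graphs

With unbounded aggregation and unrestricted degree, CSR can be co-W[1]-hard in the treewidth (Sandrock et al., 2026, Theorem 8). A degree bound restores tractability for every GNN, and Theorem 1 shows that the resulting dependence on treewidth is optimal for EP.

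**Theorem 5.** *For every GNN and every $\Delta$, the queries EP, CC, CSR, FMSR and MCR can be solved in time $2^{O(\mathrm{tw}(G))}n^{O(1)}$ on inputs of size $n$ and maximum degree at most $\Delta$. If the GNN has a witness of maximum degree $d$ and $\Delta\ge4d+10$, then under #ETH no algorithm solves EP on these inputs in time $2^{o(\mathrm{tw}(G))}n^{O(1)}$.*

*Proof sketch.* Variable elimination computes the distribution of the type vector. For the lower bound, the reduction of Theorem 1 maps a matching instance with $k$ nodes to graphs whose components have $O(k)$ nodes. □

## 7 Conclusion, Limitations and Future Work

For the GNNs of Section 3, we determined exactly when expected predictions and SHAP scores are tractable on all bounded-degree classes, assuming FP ≠ #P. With mean or max pooling, any dependence on the arrangement of the edges causes hardness.

The lower bounds concern exact computation in the worst case, and the reductions use disconnected graphs. Sampling still gives additive approximations. We do not treat smooth nonlinear heads, heads that combine sum and mean pooling, or global readouts between layers. Nor do we classify the decision queries network by network. It remains open to classify CC for unbounded aggregation, where Proposition 4 shows that further tractable cases occur.

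## References

A. Amarilli and İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Log. Methods Comput. Sci.*, 2022.

D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.

P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *NeurIPS*, 2020.

S. Bassan, M. Moshkovitz, and G. Katz. Additive models explained: A computational complexity approach. arXiv:2510.21292, 2025.

J.-Y. Cai, H. Guo, and T. Williams. A complete dichotomy rises from the capture of vanishing signatures. *SIAM J. Comput.*, 2016.

B. Cuenca Grau, E. Feng, and P. A. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. In *AAAI*, 2026.

R. Curticapean. Block interpolation: A framework for tight exponential-time counting complexity. *Inf. Comput.*, 2018. arXiv:1511.02910.

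N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 2012.

R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artif. Intell.*, 1999.

S. Döring, D. Marx, and P. Wellnitz. Counting small induced subgraphs with edge-monotone properties. In *STOC*, 2024.

J. Faben and M. Jerrum. The complexity of parity graph homomorphism: An initial investigation. *Theory Comput.*, 2015.

M. Freedman, L. Lovász, and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *J. Amer. Math. Soc.*, 2007.

T. Funke, M. Khosla, M. Rathee, and A. Anand. Zorro: Valid, sparse, and stable explanations in graph neural networks. *IEEE Trans. Knowl. Data Eng.*, 2023.

B. Kenig and D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. In *PODS*, 2021.

T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*, 2021.

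C. Liu, B. Meng, and J. Wang. A full complexity dichotomy for complex-valued Boolean Holant problems. arXiv:2610.00081, 2026.

S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

M. Muschalik et al. Exact computation of any-order Shapley interactions for graph neural networks. In *ICLR*, 2025.

C. Sandrock, T. Gärtner, and S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457, 2026.

S. Vadhan. The complexity of counting in sparse, regular, and planar graphs. *SIAM J. Comput.*, 2001.

L. Valiant. The complexity of computing the permanent. *Theor. Comput. Sci.*, 1979.

G. Van den Broeck, A. Lykov, M. Schleich, and D. Suciu. On the tractability of SHAP explanations. In *AAAI*, 2021.

Z. Ying, D. Bourgeois, J. You, M. Zitnik, and J. Leskovec. GNNExplainer: Generating explanations for graph neural networks. In *NeurIPS*, 2019.

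X. Zheng et al. Towards robust fidelity for evaluating explainability of graph neural networks. In *ICLR*, 2024.

## A From a Witness to a Product of Local Weights

Fix a witness $(C,G,G')$ of maximum degree $d$. Both $G$ and $G'$ have an edge, since otherwise they would be isomorphic. We treat two settings together.

- In the **weighted setting**, the oracle is EP. We put $K=\Delta=4d+10$ and $J=1$. The class $\mathcal G$ contains the simple graphs of maximum degree at most $\Delta$.
- In the **uniform setting**, the oracle is CC and the aggregation is $K$-bounded. We put $J=K+1$. The class $\mathcal G$ contains the loopless multigraphs with edge multiplicities at most $J$. Neighbours and degrees are counted with multiplicity.

In Appendices A and B, "graph" means a member of $\mathcal G$.

The *view* of a node consists of its type and the multiset of its neighbours' types, capped at $K+1$. Its *fine type* is its type of depth $R=L+1$ with cap $K+1$. The fine type determines the view and depends only on the ball of radius $R$. Induction on the depth gives the following principle, for both types and fine types.

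**Rewiring principle.** Suppose that each node $v$ of $H$ is labelled with the type of a node $v^*$ of the same colour in some graph. If the capped multiset of labels around each $v$ equals the capped multiset of types around $v^*$, then the labels are the types in $H$.

A *$k$-fold cover* replaces each node by $k$ copies and each edge by a perfect matching between the copies of its ends. Covers preserve fine types. We use the standard fact that every graph has simple covers of arbitrarily large girth.

There is a constant $N_0$ with the following property. For all $N\ge N_0$ and all $H$, a test evaluated at $x(C)+Nx(H)$ has the sign of its linear part at $x(H)$, unless that part vanishes. Define $F(H)=\mathcal M(C+\tilde H)$, where $\tilde H$ is any simple $N$-fold cover of $H$ with $N\ge N_0$. Then $F(G)\ne F(G')$, and $F(H)$ is determined by the signs of finitely many integer *linear* forms in $x(H)$. We also apply $F$ to positive rational multiples of type vectors.

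**Patterns.** A *pattern* $I$ is a simple graph whose edges are called *links*. Each node has a fixed colour or is free, and each link has a vector $(w_0,\dots,w_J)$. An *outcome* chooses a colour for each free node and a multiplicity for each link. Its weight is the product of the chosen vector entries. Put
$$Z_f(I)=\sum_{\text{outcomes }H}\mathrm{weight}(H)\,f(H).$$
Let $e_j$ be the unit vector for multiplicity $j$. Using these vectors, every graph is a pattern.

In the weighted setting, all rational vectors are *admissible*, and patterns must have maximum degree at most $\Delta$. In the uniform setting, the admissible vectors are the rational multiples of the $e_j$ and of
$$w(t,y)=\Big(\tbinom t0,\tbinom t1,\dots,\tbinom t{J-1},\,y\Big),\qquad t,y\in\mathbb Q.$$

**Lemma 1.** *For patterns $I$ with a bounded number of distinct vectors, all admissible, $Z_F(I)$ can be computed in polynomial time with the oracle. In the weighted setting, the queries have maximum degree at most $\Delta$, attribute probabilities in $\{0,\frac12,1\}$, and components with $O(|V(I)|)$ nodes.*

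*Proof.* After removing scalar factors, $Z_F(I)$ is a polynomial in the boundedly many parameters of the vectors. In the weighted setting, we interpolate it from positive integer points.

In the uniform setting, $e_j$ is a bundle of $j$ fixed parallel edges. A bundle of $t$ optional edges acts as $w(t,y)$ with $y=2^t-\sum_{j<J}\binom tj$, because multiplicities above $J$ give the same types as $J$. After the substitution $u=y+\sum_{j<J}\binom tj$, bundles evaluate the polynomial at the points $(t,u)=(t,2^t)$.

A polynomial $P(t,u)$ of degree less than $D$ in each variable is determined by these values for $0\le t<D^2$. Indeed, $P(t,2^t)$ satisfies a linear recurrence of order $D^2$, and the sequences $t^a2^{bt}$ are linearly independent. We apply this to one pair of parameters at a time. Thus we may assume that all links are bundles in the uniform setting, and have positive integer vectors in the weighted setting.

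Let $p$ be a prime larger than $N_0$ and all bundle sizes. Order the nodes of $I$, and build $I_p$ on $V(I)\times\mathbb Z_p$, copying fixed colours. Replace edge number $a$ of the bundle between $u<v$ by the edges $\{(u,i),(v,i+a)\}$ for $i\in\mathbb Z_p$, fixed or optional as before. In the weighted setting, use $a=0$ and copy the vector. Finally, add $C$. The result is simple, so one oracle call gives $Z_{\mathcal M}(I_p)$.

The group $\mathbb Z_p$ acts on the outcomes of $I_p$ and preserves weights and predictions. Modulo $p$, only its fixed points contribute. Each fixed point consists of $C$ and a $p$-fold cover of an outcome $H$ of $I$. It has prediction $F(H)$, and its weight is the $p$-th power of the weight of the corresponding choice in $I$. Hence $Z_{\mathcal M}(I_p)\equiv Z_F(I)\pmod p$. The Chinese remainder theorem recovers $Z_F(I)$ from polynomially many primes of polynomial size. □

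For a graph $B$, define
$$\Phi(B)=\{H:\ x(H)+x(H')=k\,x(B)\text{ for some graph }H'\text{ and integer }k\ge1\}.$$
This class is closed under disjoint unions and summands, and membership depends only on $x(H)$. The next lemma shows that membership is a local condition.

**Lemma 2.** *Let $U\subseteq V(H)$, and suppose that the view of each node of $U$ occurs in some member of $\Phi(B)$. Then some member of $\Phi(B)$ contains $H[U]$ as an induced subgraph, with the nodes of $U$ having the same degrees as in $H$. In particular, $H\in\Phi(B)$ if and only if all its views occur in $\Phi(B)$.*

*Proof.* For each $v\in U$, take a separate graph $D_v\in\Phi(B)$ with a node $v'$ that has the view of $v$.

We can make their uncapped multisets of neighbour types equal. If these differ at a type $\beta$, both nodes have at least $K+1$ edges to type $\beta$. Add a fresh copy of $D_v$, and move one such edge between $v'$ and its copy, in the required direction. Both keep at least $K$ such edges, so all types are preserved. Repeat as needed. This step is never needed in the weighted setting.

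Now match the edges at $v$ bijectively with those at $v'$, respecting the type of the other end. For each edge $uv$ of $H[U]$, let $u'a$ and $v'b$ be its two partners. Replace them by $u'v'$ and $ab$. Every node keeps its multiset of neighbour types, so the resulting graph belongs to $\Phi(B)$. The nodes $v'$ induce $H[U]$ and have the required degrees. If $U=V(H)$, they form a summand. □

**Lemma 3.** *There are a class $\Phi=\Phi(B)$ and an integer linear form $\sigma$ such that*
$$\omega(H)=[H\in\Phi]\cdot3^{\sigma(x(H))}$$
*satisfies $\omega(G)\neq\omega(G')$. Put $\omega_0(H)=[H\in\Phi]$. Then $Z_\omega(I)$ and $Z_{\omega_0}(I)$ can be computed in polynomial time from values $Z_F(I+D)$, where the graphs $D$ have $O(|V(I)|)$ nodes.*

*Proof.* Put $\delta=x(G')-x(G)$. Call $B$ *critical* if $G$ is a summand of $B$ and $F(x(B)+\varepsilon\delta)\ne F(B)$ for all small rational $\varepsilon>0$. Also call $B$ critical if this holds with $G'$ and $-\delta$.

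We first observe:

$(\dagger)$ If $F(D+G)\ne F(D+G')$, then $kD+iG+(k-i)G'$ is critical for some $k\ge1$ and $0\le i\le k$.

Indeed, on the segment from $x(D+G)$ to $x(D+G')$, the function $F$ is piecewise constant with finitely many rational breakpoints. It is not constant, so at some rational point it differs from a one-sided limit. Clearing denominators gives $(\dagger)$.

Taking $D=\emptyset$ shows that critical graphs exist. Choose a critical $B$ that maximises the dimension of the span of $x(\Phi(B))$. Subject to this, minimise the number of forms defining $F$ that vanish at $x(B)$. Put $\Phi=\Phi(B)$, and let $\Lambda(H)$ list the values of these vanishing forms at $x(H)$.

Any graph $H$ with $x(H)$ in the span of $x(\Phi)$ belongs to $\Phi$. This is because $kx(H)+x(H_1)=x(H_2)$ for some $k\geq1$ and $H_1,H_2\in\Phi$. Moreover, $\Gamma=\Lambda(\Phi)$ is a group under addition, since $\Lambda(B)=0$.

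For a graph $D$, define
$$g(D)=F(NB+D+G)-F(NB+D+G'),$$
where $N\ge c(|V(D)|+1)$ and $c$ is a large constant. Every form outside $\Lambda$ has the same sign at both arguments as at $B$. Hence $g(D)=\bar g(\Lambda(D))$ for a function $\bar g$ that does not depend on $N$.

Suppose that $g(D)\ne0$. By $(\dagger)$, some $B'=k(NB+D)+iG+(k-i)G'$ is critical. The class $\Phi(B')$ contains $\Phi$ and $D$. Maximality of the dimension gives $\Phi(B')=\Phi$, so $D\in\Phi$. Only forms in $\Lambda$ can vanish at $B'$, and minimality gives $\Lambda(B')=0$. Thus $-\Lambda(D)$ lies on the segment between $\Lambda(G)$ and $\Lambda(G')$. In particular, $\bar g$ has finite support in $\Gamma$.

This support is not empty. If $B=D+G$ is critical in the first sense, then
$$g(D)=F\big((N+1)x(B)\big)-F\big((N+1)x(B)+\delta\big)\ne0$$
for large $N$. The other case is symmetric. Since $g$ is not identically zero, we also have $\Lambda(G)\ne\Lambda(G')$.

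Choose an integer vector $a$ such that $\langle a,\cdot\rangle$ separates $\Lambda(G)$ from $\Lambda(G')$ and is injective on the support of $\bar g$. Fix graphs in $\Phi$ that represent a basis of $\Gamma$ and its negatives. For each $u\in\Gamma$, their unions give a graph $D_u\in\Phi$ with $\Lambda(D_u)=u$ and $O(\|u\|)$ nodes. For every $H$,
$$\sum_{u\in\Gamma}z^{-\langle a,u\rangle}g(H+D_u)=[H\in\Phi]\,z^{\langle a,\Lambda(H)\rangle}\sum_{u\in\Gamma}\bar g(u)z^{-\langle a,u\rangle}.$$
The last sum is a fixed nonzero Laurent polynomial. If $H$ is an outcome of $I$, only terms with $\|u\|=O(|V(I)|)$ contribute on the left.

Sum the identity over the weighted outcomes of $I$. The left side is computable from polynomially many values of $Z_F$. Divide by the fixed Laurent polynomial, and then evaluate at $z=3$ and $z=1$. This gives $Z_\omega(I)$ and $Z_{\omega_0}(I)$ for $\sigma=\langle a,\Lambda\rangle$.

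Finally, at least one of $G,G'$ is a summand of $B$ and so lies in $\Phi$. Their exponents differ, and therefore $\omega(G)\ne\omega(G')$. □

## B Hardness Proofs

Call a graph *valid* if it belongs to $\Phi$. By symmetry, assume that $G$ is valid. By Lemma 2, both $\omega$ and $\omega_0$ are products of node weights that depend only on views. In particular, they are multiplicative over components, and a $k$-fold cover raises them to the power $k$.

Let $Q$ range over bipartite graphs of maximum degree three with $n$ nodes on each side. A *matching reduction* computes $\mathrm{pm}(Q)$ in polynomial time from values of $Z_\omega$ or $Z_{\omega_0}$. Its patterns must have $O(n)$ nodes and boundedly many distinct vectors, all admissible. By Lemmas 1 and 3, a matching reduction proves Theorem 1(b) in the weighted setting and the hardness in Theorem 2 in the uniform setting.

**Throughout this appendix, assume for contradiction that no matching reduction exists.** Write $Z=Z_\omega$. Lemmas 4–6 hold for $\omega_0$ as well, with the same proofs.

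A *gadget* is a fixed pattern with admissible vectors and a root. It is *null* if its value under $Z$ is zero. We write $\varphi\circ_w\psi$ for the result of joining two roots by a link with vector $w$, keeping the root of $\varphi$. We abbreviate $\circ_{e_j}$ by $\circ_j$, and $\circ_J$ by $*$. Thus $\varphi*Y*Y'$ attaches both $Y$ and $Y'$ to the root of $\varphi$.

The *width* of a gadget is the largest degree among its root and the root's neighbours. Widths serve only to keep degrees at most $\Delta$. **In the uniform setting, all width restrictions are omitted.**

A *probe* is a linear combination of maps that attach fixed patterns to the root of a gadget and then apply $Z$.

**Lemma 4.** *Let $k\ge1$, with $2k\le\Delta$ in the weighted setting. Let $A_1,A_2$ be probes that vanish on invalid rooted graphs of width at most $2k$. Suppose that $Z(\varphi)A_2(\varphi)=A_1(\varphi)^2$ for every gadget $\varphi$ of width at most $2k$ with $Z(\varphi)\ne0$. Then $A_1/\omega$ is constant on valid rooted graphs of width at most $k$.*

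*Proof.* Take two such graphs $Y,Y'$ with roots $y,y'$. Consider $Y+Y'$ and the graph obtained from it by exchanging the names $y$ and $y'$. Build a gadget $\varphi$ with root $y$ whose links are the pairs that are adjacent in either graph. Make $y$ and $y'$ free. Give every link the positive vector $(1,1)$ or $w(J,1)$, according to the setting. This gadget has width at most $2k$.

Sample a valid outcome $X$ with probability proportional to $\mathrm{weight}(X)\omega(X)$, and put $\xi=A_1(X)/\omega(X)$. The hypothesis for $X$ gives $A_2(X)/\omega(X)=\xi^2$. The hypothesis for $\varphi$ then gives $\mathbb E[\xi^2]=\mathbb E[\xi]^2$, so $\xi$ is constant. The two graphs above have positive probability. By multiplicativity, their values of $\xi$ are $A_1(Y)/\omega(Y)$ and $A_1(Y')/\omega(Y')$. □

A vector $\eta$ is a *direction* if some polynomial curve of admissible vectors has the form $w(s)=e_0+s\eta+O(s^2)$. The curve $e_0+se_J$ shows that $e_J$ is a direction in both settings. In the uniform setting, the curve $w(s,0)$ gives a further direction $\eta^*$. Its entries are $\eta^*_j=(-1)^{j-1}/j$ for $1\le j<J$, and $\eta^*_0=\eta^*_J=0$.

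**Lemma 5.** *Let $\psi$ be a null gadget of width at most $4d+6$, and let $\eta$ be a direction. There is a constant $r$ such that $Z(Y\circ_\eta\psi)=r\,\omega(Y)$ for all rooted graphs $Y$ of width at most $2d+3$.*

*Proof.* Fix a gadget $\varphi$ of width at most $4d+6$. Let $f_k$ be its value under $Z$ after $k$ copies of $\psi$ are attached to its root by links $\eta$.

Consider a pattern made of $N$ copies of $\psi$, called *leaves*, and some copies of $\varphi$, called *centres*. Some leaf roots are joined to centre roots by links $w(s)$. Expand $Z$ multilinearly in these links. A term in which all links at some leaf contribute $e_0$ contains the factor $Z(\psi)=0$. In the coefficient of $s^N$, every leaf therefore selects exactly one adjacent centre, through $\eta$. A centre selected $k$ times contributes $f_k$. This coefficient is computable by interpolation. The two constructions below add at most four links at each root, so they respect the degree bound.

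*If $f_0=0$, then $f_1=f_2=0$.* Otherwise, let $k\in\{1,2\}$ be least with $f_k\ne0$. Use leaves for one side of $Q$, centres for the other, and links for its edges. Give each centre $k-1$ further private leaves. There are $kn$ leaves, and each centre must be selected at least $k$ times. The coefficient is $f_k^n\,\mathrm{pm}(Q)$, which gives a matching reduction.

*If $f_0\ne0$, then $f_0f_2=f_1^2$.* Put $\mu=f_1/f_0$ and $\kappa=f_2/f_0-\mu^2$. Use a leaf for each node of $Q$. For each edge of $Q$, use a centre linked to its two ends. Also give each leaf $v$ a private centre, with link $w(-\deg_Q(v)s)$.

Divide the contribution of each centre by $f_0$. An edge centre then contributes $\mu^{i+j}+\kappa ij$, where $i,j\in\{0,1\}$ record whether its two ends select it. On expanding the product, the edges that contribute $\kappa$ form a matching. Every unmatched leaf contributes $\deg_Q(v)\mu-\deg_Q(v)\mu=0$. The normalised coefficient is therefore $\kappa^n\mathrm{pm}(Q)$, which forces $\kappa=0$.

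Now apply Lemma 4 with $A_1=f_1$ and $A_2=f_2$, regarded as functions of $\varphi$. □

**Lemma 6.** *There is a constant $b\ge0$ such that $\omega(X*Y)=b\,\omega(X)\omega(Y)$ for all rooted graphs $X,Y$ of width at most $d$.*

*Proof.* We first show that $X*Y$ is invalid whenever $X$ is invalid of width at most $2d+1$ and $Y$ has width at most $d$. Here $X$ is a null gadget. By Lemma 5, attaching $X$ by $*$ multiplies $\omega$ by a constant $r$. If $X*Y$ is valid, then $r\ne0$ and $Y$ is valid.

Starting at $Y$, attach copies of $X$ in a path, each to the root of the previous one. Rooted at their last copy, these graphs have width at most $2d+3$, so they are all valid. Now take a path of $2R+3$ copies of $X$ without $Y$. Each ball of radius $R$ meets at most one end copy, so it also occurs in a longer path that starts at $Y$. The path without $Y$ is therefore valid. But its weight is $r^{2R+2}\omega(X)=0$, a contradiction.

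Next, let $Y,Y'$ be valid of width at most $d$. For a gadget $\varphi$ of width at most $2d$, put
$$T_Y(\varphi)=\frac{Z(\varphi*Y)}{\omega(Y)},\qquad T_{Y,Y'}(\varphi)=\frac{Z(\varphi*Y*Y')}{\omega(Y)\omega(Y')}.$$
Suppose that $Z(\varphi)\ne0$. The vector $w=e_J-(T_Y(\varphi)/Z(\varphi))e_0$ is admissible in both settings, and $\varphi\circ_wY$ is null. Lemma 5, applied to this null gadget, shows that
$$c(Y,Y')=T_{Y,Y'}(\varphi)-T_Y(\varphi)T_{Y'}(\varphi)/Z(\varphi)$$
does not depend on $Y'$. It is symmetric, so it is constant. In particular, $c(Y,Y)-2c(Y,Y')+c(Y',Y')=0$.

This equation says that $Z(\varphi)A_2(\varphi)=A_1(\varphi)^2$ for the probes
$$A_1=T_Y-T_{Y'},\qquad A_2=T_{Y,Y}-2T_{Y,Y'}+T_{Y',Y'}.$$
They vanish on invalid rooted graphs by the first part of the proof. Put $\rho(X,Y)=\omega(X*Y)/(\omega(X)\omega(Y))$. By Lemma 4, the difference $\rho(X,Y)-\rho(X,Y')$ is the same for all valid $X$ of width at most $d$. Taking $X=Y$ and $X=Y'$ gives
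$$2\rho(Y,Y')=\rho(Y,Y)+\rho(Y',Y').$$
Each value of $\rho$ is zero or an integer power of three. For such numbers, this equation forces all three to be equal. Hence $\rho$ is constant. □

Both remaining proofs use the following *switch pattern*. Let $uv$ be an edge of a valid simple graph $H$. Take $n$ copies of $H-uv$, and link $u_i$ to $v_j$ for each edge $ij$ of $Q$. Choosing single edges along a perfect matching of $Q$ gives an $n$-fold cover of $H$, on which $\omega$ equals $\omega(H)^n\ne0$.

### B.1 Proof of Theorem 1(b)

Take a cover of $G$ with girth greater than $6R+6$. It is valid. Let $H$ be any valid spanning subgraph of this cover, and let $uv$ be an edge of $H$. We claim that $b>0$ and that $P=H-uv$ is valid.

Only nodes within distance $R$ of $u$ or $v$ can have weight zero in $P$. Suppose that both balls contain such a node. In the switch pattern with vectors $(1,s)$, every valid outcome must then give each $u_i$ and each $v_j$ a link edge. The coefficient of $s^n$ is $\omega(H)^n\mathrm{pm}(Q)$, which gives a matching reduction.

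We may therefore assume that no node within distance $R$ of $v$ has weight zero in $P$. The same then holds throughout the ball $U$ of radius $2R+1$ around $v$. Lemma 2 gives a valid graph $Y$, rooted at $v$, that contains $P[U]$ with the same degrees. Let $X$ be $P$ rooted at $u$. Both have width at most $d$.

In $X*Y$, a node within distance $R$ of the new edge has the same ball of radius $R$ as its counterpart in $H$. Every other node keeps the nonzero weight that it had in $X$ or $Y$. Hence $X*Y$ is valid, and Lemma 6 proves the claim.

Deleting all edges in turn shows that, for each colour $c$ of $G$, an isolated node of colour $c$ has weight $a_c>0$. By Lemma 6, every forest $H$ on these colours with maximum degree at most $d$ satisfies
$$\omega(H)=b^{|E(H)|}\prod_{v\in V(H)}a_{\mathrm{colour}(v)}.\tag{1}$$

Now let $H$ be any graph on these colours with maximum degree at most $d$ and girth greater than $6R+6$. Its balls of radius $R$ are valid trees, so $H$ is valid. For an edge $e$, let $T$ be the tree induced by the nodes within distance $2R+1$ of $e$. Locality gives
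$$\omega(H)/\omega(H-e)=\omega(T)/\omega(T-e)=b.$$
Thus (1) holds for $H$. Applying it to covers of $G$ and $G'$ and taking roots proves (1) for both graphs. They have the same census, so $\omega(G)=\omega(G')$. This contradicts Lemma 3. □

### B.2 Proof of Theorem 2

Types and tests can be computed in polynomial time, so CC belongs to #P. For hardness, we reach a contradiction in each of three cases.

**Case 1: $b>0$.** Let $\mathcal C$ be the set of colours of $G$, and fix one node of $G$ of each colour. For a graph $H$ with colours in $\mathcal C$, put $H^0=H$. Obtain $H^{i+1}$ from $H$ as follows. For each node $v$ of $H$ and each $c\in\mathcal C$, take a fresh copy of $G^i$, and join $v$ to its fixed node of colour $c$ with multiplicity $J$. By Lemma 6,
$$\omega(H^i)=\kappa_i^{|V(H)|}\omega(H)$$
for constants $\kappa_i>0$.

Give the nodes of $H$ level $i$ in $H^i$, and let the attached copies keep their levels. A node of level at least $j\ge1$ has only neighbours of level at least $j-1$. It also has at least $J$ edges to each colour in $\mathcal C$. By induction on $j$, its depth-$j$ type with cap $J$ depends only on its colour.

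In $H^R$, the fine type of each node of $H$ therefore depends only on its colour. This fine type also determines the fine types in the copies attached to that node. Hence $\omega(H^R)$ depends only on the colour counts of $H$. It follows that $\omega(G)=\omega(G')$, a contradiction.

**Case 2: valid graphs have bounded degree.** Choose a valid graph $H$ and an edge $uv$ that maximise $\deg u+\deg v$. Such an edge exists because $G$ is valid. Passing to a cover, we may assume that $H$ is simple.

Use the switch pattern with vectors $w(s,0)$. In a valid outcome, the link edges form a matching of single edges, since otherwise some edge would have a larger degree sum. The coefficient of $s^n$ is $\omega(H)^n\mathrm{pm}(Q)$. This gives a matching reduction.

**Case 3: $b=0$ and valid graphs have unbounded degree.** We work with $\omega_0$.

For rooted graphs with the same root colour, let $XW$ be obtained by identifying the roots. Write $X\approx X'$ if they have the same root colour and, for every $W$, the graph $XW$ is valid exactly when $X'W$ is. Equivalent graphs can be substituted wherever they are attached only at their root.

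There are finitely many classes. Indeed, the fine types of the non-root nodes of $X$ inside $XW$ are determined by $X$ and the fine type $\theta$ of the root. For each $\theta$, record whether all these nodes have nonzero weight, and record the $J$-capped multiset of fine types of the root's neighbours in $X$. By induction on the depth, graphs with the same root colour and record are equivalent. The records also show that $W^J\approx W^{J+1}$, where powers now refer to identifying roots.

Write $X\le X'$ if $X'\approx XW$ for some $W$. This is a partial order on the classes. For antisymmetry, $X\approx XWW'$ implies
$$X\approx XW^JW'^J\approx XW^{J+1}W'^J\approx XW.$$
Call $X$ *full* if it is maximal among valid rooted graphs. Thus $XW\approx X$ whenever $X$ is full and $XW$ is valid. We need three facts.

*(i) There are no $X,X'$ and $i,j\ge1$ such that $X\circ_iX'\approx X$, $X'\circ_jX\approx X'$, and some $XW$ is valid.*

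Otherwise, repeated substitution in $XW$ gives a valid graph that contains an arbitrarily deep tree of alternating copies of $X$ and $X'$. We can give every inner copy $J$ children. The copies more than $R$ levels from the top and the bottom have the same fine types as in $X*X'$. So $X*X'$ is valid, contradicting $b=0$.

*(ii) If $X$ and $X'$ are full, then $X\circ_jX'$ is invalid for all $j\ge1$.*

Otherwise, fullness at the two roots gives the situation excluded by (i).

*(iii) If $X$ is full and $X\circ_jY$ is valid, then attaching $j$ copies of $X$ to the root of $Y$ by single edges gives a valid graph.*

Let $X^\sharp$ be $X$ with $J$ copies of $Y$ attached, each with multiplicity $j$. Then $X^\sharp\approx X$, so $X^\sharp\circ_jY$ is valid. By the rewiring principle, attaching $j$ copies of $X^\sharp$ to $Y$ by single edges gives the same set of fine types. Now replace each $X^\sharp$ by $X$.

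We next find a full graph that accepts a further edge. Since degrees are unbounded, some valid $H$ has an edge $uv$ such that $u$ has more than $J$ edges to nodes with the fine type of $v$. Let $Y_0$ be $H$ with one copy of $uv$ removed, rooted at $v$. Attaching $J$ copies of $Y_0$ to $u$ in $H$ by single edges preserves all fine types. Let $X$ be a full graph above this valid graph rooted at $u$. The identity $W^J\approx W^{J+1}$ gives $X\circ_1Y_0\approx X$.

We can therefore choose $Y$ maximal such that $Y^+=Y\circ_1X$ is valid. Then $Y^+$ is full: if $Y^+W$ is valid, maximality gives $YW\approx Y$, and so $Y^+W\approx Y^+$. Moreover,
$$(YW)\circ_jX\ \text{ is invalid for all }W\text{ and all }j\ge2.\tag{2}$$
Otherwise, by (iii) and maximality, $YW$ with $j-1$ copies of $X$ attached would be equivalent to $Y$. Antisymmetry would give $Y^+\approx Y$. Then $Y$ would be full, and the valid graph $Y\circ_1X$ would contradict (ii).

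Define $\psi=Y$ if $Y$ is invalid, and $\psi=Y\circ_{w(-1,0)}X$ otherwise. The vector $w(-1,0)$ begins with $1,-1$. By (2), the gadget $\psi$ acts as the linear combination $Y-\omega_0(Y)Y^+$ under every attachment at its root. In particular, it is null for $\omega_0$. Lemma 5 with direction $\eta^*$ gives a constant $r$ such that, for all rooted graphs $W$,
$$\sum_{j=1}^{J-1}\eta^*_j\Big(\omega_0(W\circ_jY)-\omega_0(Y)\,\omega_0(W\circ_jY^+)\Big)=r\,\omega_0(W).$$

For $W=X$, the left side equals 1 by (ii) and (2). So $r=1$. For $W=Y^+$, the subtracted terms vanish by (ii), so some $Y^+\circ_jY$ is valid. This graph equals $(Y\circ_jY)\circ_1X$. Maximality of $Y$ gives $Y\circ_jY\approx Y$, which contradicts (i). □

## C Algorithms and the Treewidth Bound

### C.1 Proof of Theorem 1(a)

Suppose that $\mathcal M$ has no witness, and fix $\Delta$. We use the types, views and tests for simple graphs of maximum degree at most $\Delta+2$, so no multiplicity is capped.

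Given a set $\mathcal C$ of colours, call a node *rare* if its colour lies outside $\mathcal C$. The *core* of a graph consists of its rare nodes and all edges with an end within distance $2L+1$ of a rare node, together with their coloured ends.

**Lemma 7.** *For every $\mathcal C$ and $k$ there is a $k'$ with the following property. Let $H,H'$ have maximum degree at most $\Delta$, the same census, and isomorphic cores. Suppose that they have at most $k$ rare nodes, at least $k'$ nodes of each colour in $\mathcal C$, and at least $k'$ edges. Then $\mathcal M(H)=\mathcal M(H')$.*

*Proof.* Otherwise, take a counterexample $(H_i,H_i')$ for each $k'=i$. Pass to a subsequence with the following properties:

- The counts of colours outside $\mathcal C$ are constant, and all other entries of the census strictly increase.
- In each of the two sequences, the number of nodes with each view is nondecreasing.
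- In each of the two sequences, every test has constant sign and nondecreasing absolute value.

The difference between the view counts of $H_2$ and $H_1$ is a multiset of views. For all types $\alpha,\beta$, it requests equally many edge ends from $\alpha$ to $\beta$ as from $\beta$ to $\alpha$. Take two copies of this multiset and pair opposite requests across the copies. By the rewiring principle, the resulting multigraph has the prescribed types. A simple cover gives a graph $D$ such that $x(D)$ is a positive multiple of $x(H_2)-x(H_1)$.

Construct $D'$ likewise, with the same multiple. Then $\pi(D)=\pi(D')$. Both graphs have an edge and use exactly the colours in $\mathcal C$. By the property of the tests, for every $N$,
$$\mathcal M(H_1+ND)=\mathcal M(H_1),\qquad \mathcal M(H_1'+ND')=\mathcal M(H_1').$$

Now delete the non-core edges of $H_1$ and of $H_1'$ one at a time. The two final graphs are isomorphic. Deleting an edge $e$ changes the type vector by $x(T-e)-x(T)$, where $T$ is induced by the nodes within distance $2L+1$ of $e$. The graph $T$ has no rare node. Adding up these changes gives
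$$x(H_1')-x(H_1)=x(A')-x(A)$$
for graphs $A,A'$ with colours in $\mathcal C$ and maximum degree at most $\Delta$. The census is a linear function of the type vector, so $\pi(A)=\pi(A')$.

Let $q$ be the number of tests. For large $t$, the vector $t\pi(D)-q\pi(A)$ is nonnegative and prescribes many nodes with average degree at most $\Delta+1$. It is therefore the census of a graph $P_0$ of maximum degree at most $\Delta+2$.

Consider $P=P_0+iA+(q-i)A'$ for $0\le i\le q$. If the linear part of a test distinguishes $A$ from $A'$, it vanishes on $P$ for at most one $i$. Choose $i$ so that none of these linear parts vanishes. For large $N$, each such test has the same sign on $H_1+NP$ and $H_1'+NP$. Every other test has the same value on both.

Since $\pi(P)=\pi(tD)=\pi(tD')$ and there is no witness, for large $N$ we obtain
$$\mathcal M(H_1)=\mathcal M(H_1+NtD)=\mathcal M(H_1+NP)=\mathcal M(H_1'+NP)=\mathcal M(H_1'+NtD')=\mathcal M(H_1').$$
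This is a contradiction. □

Put $k_0=0$. Choose $k_{j+1}>k_j$ large enough to serve as $k'$ in Lemma 7 for $k=2^mk_j$ and every $\mathcal C$.

The algorithm considers each of the polynomially many censuses of the random graph. For a given census, some interval $(k_j,k_{j+1})$ with $0\le j\le2^m$ contains no colour count. Let $\mathcal C$ contain the colours that occur at least $k_{j+1}$ times.

If the census has fewer than $k_{j+1}$ edges, enumerate the edge set and the colours of its ends. These data and the census determine the graph up to isomorphism. Otherwise, enumerate the core as a coloured subgraph of the input. It has bounded size, and by Lemma 7 the census and core determine the prediction.

This partitions the outcomes into polynomially many events on which $\mathcal M$ is constant. Each event prescribes the census, some node colours, and the presence or absence of some edges. For a core, the absent edges are the non-core edges at nodes within distance $2L+1$ of a rare node. The census ensures that there are no further rare nodes. Dynamic programming over partial censuses computes the probability of each event and, if it is positive, one of its members. We evaluate $\mathcal M$ on these members and add the probabilities of the accepted events. □

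### C.2 Proof of Theorem 5

Introduce a Boolean variable for each edge and each attribute of each node. The type of a node $v$ in the perturbed graph $H$ depends only on the variables within distance $L$ of $v$ in $G$. There are boundedly many such variables.

Compute a tree decomposition of width $O(\mathrm{tw}(G)+1)$ in time $2^{O(\mathrm{tw}(G))}n$ (Korhonen, 2021). In each bag, replace every node by the variables within distance $L$ of it. The nodes within distance $L$ of a given variable form a connected set, so the bags containing that variable form a subtree. The width grows by a constant factor, and the variables that determine any one node's type share a bag.

Variable elimination (Dechter, 1999) now computes
$$\sum_H\Pr(H)\,z^{\mathrm{dist}(G,H)}\prod_{v}y_{\mathrm{type}_H(v)}$$
in time $2^{O(\mathrm{tw}(G))}n^{O(1)}$, where $\mathrm{dist}$ counts edge deletions and attribute flips. The number of indeterminates is constant, so all intermediate polynomials have polynomial size. Each monomial determines $x(H)$ and hence the prediction. This solves EP, CC and CSR. Setting all probabilities to $\frac12$ solves MCR, and greedy deletion with CSR solves FMSR.

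For the lower bound, Section B.1 shows that a matching reduction exists. By Lemmas 1 and 3, it computes $\mathrm{pm}(Q)$ for a $k$-node graph $Q$ using polynomially many EP queries of polynomial size. Their components have $O(k)$ nodes, so their treewidth is $O(k)$. An algorithm with running time $2^{o(\mathrm{tw})}n^{O(1)}$ would count perfect matchings in time $2^{o(k)}$, contradicting #ETH. □
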